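# On the mode of a single image: uniqueness and optimal rate exponent for transformed Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the kernel mode estimate computed from the $n^N$ pixel values of one realization of a random field on $[0,1]^N$, as the resolution $n$ increases. The field is a smooth invertible transform of an $\mathbb R^d$-valued stationary Gaussian field of Matérn type, with index $H\in(0,1)$ and $Hd<N$. The target is the most visited value of the field, that is, the maximizer of its occupation density. We prove that this maximizer is almost surely unique and find the exponent of the peak. The same holds for fractional Brownian motion. Put $\rho=\max\{H,(N-(d+2)H)/2\}$. For every $\gamma>0$, any estimator has error larger than $n^{-\rho-\gamma}$ with probability tending to one. If $\rho\le2$, which always holds for $N\le4$, the kernel mode estimate with a suitable kernel and a data-driven bandwidth has error $O(n^{-\rho+\gamma})$ almost surely.

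**Keywords** Random field · Occupation density · Mode · Kernel estimate · Infill asymptotics · Bandwidth.

## 1 Introduction

Kernel estimation of the mode goes back to [18]. For independent data its consistency and optimal rates are well understood, see [20], [3] and the survey [7]. For random fields, the kernel density estimate is studied in [21] and [6], and Younso [23] obtains strong consistency and a rate for the kernel mode. These spatial results let the observation region grow and rely on mixing. The application in [23], however, is to the grey levels of one photograph, where more data means more pixels in the same frame. Neighbouring values then become increasingly dependent, and no mixing bound holds uniformly in the resolution. We ask whether the kernel mode still converges, what its limit is, and how well that limit can be estimated.

In this regime the empirical distribution converges to the distribution of values within the realized image, which is the spatial distribution function of [15]. Its density is the occupation density, or local time. For Gaussian fields, existence and regularity of local times are classical, see [5], [19], [10] and [22]. Their approximation from discrete observations is studied for one-parameter processes in [12], [2] and [13].

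Much less is known about the maximizer of a local time, called the most visited value. For Brownian motion it has been analysed through the Markov property and the Ray–Knight theorems, see [4], [8] and [16]. Those tools are unavailable here. The usual uniqueness criterion for an argmax [14] does not apply either, because a local time is not a Gaussian process. We know of no earlier proof of uniqueness even for fractional Brownian motion with $H\ne1/2$, and of no rate for estimating the most visited value of a field.

We prove uniqueness for a class of transformed Gaussian fields of roughness index $H\in(0,1)$, throughout the range $Hd<N$. We then give a lower bound for all estimators. The kernel mode attains it up to a factor $n^{o(1)}$, in particular for all $N\le4$, with bandwidth equal to the mean difference between adjacent pixels. The optimal exponent has a transition at $H=N/(d+4)$.

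The main step is to show that two separated peaks of the local time rarely have nearly equal heights. We resample the field in many small cells and apply a relative form of the Littlewood–Offord inequality.

## 2 Kernel estimates for the density and the mode of one realization

Let $T=[0,1]^N$ and let $\{X(t)\}_{t\in T}$ be a continuous random field with values in $\mathbb R^d$. Divide $T$ into $\hat{\mathbf n}=n^N$ cubic pixels. We observe $X$ at their centres
$$t_{\mathbf i}=n^{-1}(i_1-\tfrac12,\dots,i_N-\tfrac12),\qquad \mathbf i\in\mathcal I_n=\{1,\dots,n\}^N.$$
For a kernel $K$, put $K_b=b^{-d}K(\cdot/b)$. The density estimate is
$$f_n(x)=\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_n}K_{b_n}\big(x-X(t_{\mathbf i})\big),\tag{1}$$
where the bandwidth $b_n>0$ may be random. The mode estimate is any measurable choice
$$\hat{\boldsymbol m}_n\in\arg\max_{\mathbb R^d}f_n.\tag{2}$$
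The occupation density of $X$ is the random function $L$ such that
$$\int_Tg(X(t))\,dt=\int_{\mathbb R^d}g(x)L(x)\,dx\tag{3}$$
for every bounded Borel function $g$.

## 3 General assumptions

Let $W$ have $d$ independent coordinates, each a centred stationary Gaussian field on $\mathbb R^N$ with covariance function $\Gamma$. Let $0<H<1$ and $Hd<N$.

**H1.** $\Gamma$ has a spectral density bounded below by a positive multiple of $(1+\|\omega\|)^{-N-2H}$.

**H2.** $\Gamma$ is $C^\infty$ away from the origin. For each multi-index $a\ne0$, $|\partial^a\Gamma(t)|=O(\|t\|^{2H-|a|})$ on bounded subsets of $\mathbb R^N\setminus\{0\}$.

**H3.** $X(t)=G(W(t))$, where $G$ is a $C^\infty$ diffeomorphism of $\mathbb R^d$ onto an open subset of $\mathbb R^d$.

Define
$$s=\frac12\Big(\frac NH-d\Big)>0,\qquad \rho=H\max\{1,s-1\}=\max\Big\{H,\frac{N-(d+2)H}2\Big\}.\tag{4}$$

**H4.** $K$ is an even Schwartz function with integral one.

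**H5.** $\int x^aK(x)\,dx=0$ whenever $1\le|a|<s-1$.

Assumptions **H1**–**H2** hold for the Matérn covariance of smoothness $H$, including the exponential covariance $(H=1/2)$. When $d=1$, **H3** allows any marginal density that is smooth and positive on an open interval and zero elsewhere. The estimator does not use $G$ or $\Gamma$.

Assumption **H5** follows from **H4** if $s\le3$, so the normal kernel is then allowed. A kernel satisfying **H4** whose Fourier transform equals one near the origin satisfies **H5** for every $s$.

Under **H1**–**H3**, $L$ exists, has compact support, and belongs to the Hölder space $C^\alpha$ for every $\alpha<s$, almost surely. This is contained in Lemma 1 below.

## 4 Main results

### 4.1 Uniform convergence to the occupation density

We use two conditions on the bandwidth:
$$b_n\to0\quad\text{and}\quad\liminf_n\frac{\log b_n}{\log n}\ge-H\quad a.s.,\tag{5}$$
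$$\frac{\log b_n}{\log n}\longrightarrow-H\quad a.s.\tag{6}$$

**Theorem 1** *Suppose that* **H1**–**H4** *hold. Under (5), $\sup_{\mathbb R^d}|f_n-L|\to0$ a.s. Under (6), for every $\gamma>0$,*
$$\sup_{\mathbb R^d}|f_n-L|=O\big(n^{-H\min\{s,2\}+\gamma}\big)\quad a.s.$$
*If in addition $s>2$, $\rho\le2$ and* **H5** *holds, then $\sup_{\mathbb R^d}\|\nabla f_n-\nabla L\|=O(n^{-\rho+\gamma})$ a.s.*

### 4.2 Uniqueness of the mode and its estimation

In the classical theory, uniqueness of the mode and the shape of the peak are assumptions on the density. Here the density is random, and they have to be proved.

**Theorem 2** *Suppose that* **H1**–**H3** *hold. Almost surely, $L$ has exactly one maximizer $\boldsymbol m$, and*
$$\lim_{x\to\boldsymbol m}\frac{\log\big(L(\boldsymbol m)-L(x)\big)}{\log\|x-\boldsymbol m\|}=\min\{s,2\}.\tag{7}$$
*If $s>2$, then $\nabla^2L(\boldsymbol m)$ is almost surely negative definite.*

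**Corollary 1** *The conclusions of Theorem 2 hold for the $\mathbb R^d$-valued fractional Brownian field on $T$ with Hurst index $H\in(0,1)$, provided $Hd<N$. In particular, real fractional Brownian motion on $[0,1]$ has a unique most visited point almost surely, for every $H\in(0,1)$.*

The point $\boldsymbol m$ should not be confused with the mode of the marginal density. If $G$ is the identity, constants are Cameron–Martin shifts of $X$. The law of $\boldsymbol m$ is then quasi-invariant under translations, so it has no atom.

**Theorem 3** *Suppose that* **H1**–**H4** *hold. Under (5), $\hat{\boldsymbol m}_n\to\boldsymbol m$ a.s. If (6) and* **H5** *hold and $\rho\le2$, then for every $\gamma>0$,*
$$\|\hat{\boldsymbol m}_n-\boldsymbol m\|=O(n^{-\rho+\gamma})\quad a.s.$$

The exponent cannot be improved, even when the law of the field is known.

**Theorem 4** *Suppose that* **H1**–**H3** *hold. Let $\tilde{\boldsymbol m}_n$ be any measurable function of $(X(t_{\mathbf i}))_{\mathbf i\in\mathcal I_n}$, possibly depending on $G$ and $\Gamma$. For every $\gamma>0$,*
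$$\mathbb P\big(\|\tilde{\boldsymbol m}_n-\boldsymbol m\|\le n^{-\rho-\gamma}\big)\longrightarrow0.$$

### 4.3 Bandwidth selection

Condition (6) can be met without knowing $H$. With $e_1$ the first coordinate vector, let
$$\hat b_n=\frac1{(n-1)n^{N-1}}\sum_{\mathbf i\in\mathcal I_n,\ i_1\ge2}\|X(t_{\mathbf i})-X(t_{\mathbf i-e_1})\|.\tag{8}$$

**Corollary 2** *Under* **H1**–**H3**, *$\hat b_n$ satisfies (6). If also* **H4**–**H5** *hold and $\rho\le2$, the estimate (2) with bandwidth $\hat b_n$ satisfies*
$$\frac{\log\|\hat{\boldsymbol m}_n-\boldsymbol m\|}{\log n}\longrightarrow-\rho\quad\text{in probability.}$$

## 5 Discussion on the roles of $H$, $d$ and $N$

In terms of the number of pixels, the rate is $\hat{\mathbf n}^{-\rho/N+o(1)}$. We always have $\rho/N\ge1/(d+4)$, with equality only at $H=N/(d+4)$. On the rougher side of this value, $L$ is twice differentiable and the error is that of estimating its gradient. On the smoother side, $L$ has a sharper peak and the error has the size of a difference between adjacent pixels.

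For a grey-level image $(N=2,\ d=1)$, the hardest case is $H=2/5$, with rate $\hat{\mathbf n}^{-1/5}$. The exponential covariance gives $\hat{\mathbf n}^{-1/4}$, and the rate approaches $\hat{\mathbf n}^{-1/2}$ as $H$ tends to $0$ or to $1$. The normal reference bandwidth used in [23], of order $\hat{\mathbf n}^{-1/5}$, satisfies (6) only when $H=2/5$.

If $Hd>N$, the range of the field has zero volume and there is no density to maximize. The restriction $\rho\le2$ comes from the order of the midpoint rule, and is automatic for $N\le4$. We do not determine the factor $n^{o(1)}$, and we do not treat differentiable fields or noisy observations.

## 6 Proofs

We first introduce a decomposition of the field into cells and state four lemmas. The lemmas are proved at the end of the section.

**Conventions.** We write $\|g\|_\alpha$ for the $C^\alpha(\mathbb R^d)$ norm, so that $\|g\|_0$ is the supremum norm. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

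For deterministic $u>0$, $U\prec u$ means $\mathbb E|U|^p\le C_{p,\eta}(n^\eta u)^p$ for all $p\ge1$ and $\eta>0$, uniformly in any indices involved. This relation is preserved by conditional expectations and by maxima over polynomially many indices. It implies $|U|\le n^\eta u$ w.o.p. In expressions $n^{C\eta}$, the constant $C$ does not depend on $\eta$.

**Reduction.** Every statement can be checked on the events $\{\sup_T\|W\|\le k\}$, $k\ge1$. By the disc theorem [11, Chapter 8, Theorem 3.1], the restriction of $G$ to a closed ball extends to a diffeomorphism of $\mathbb R^d$ that is linear outside a compact set. We may therefore assume that $G$ has this form.

Then $G$ is bi-Lipschitz, and $w=1/|\det G'|$ is bounded above and below and has bounded derivatives. If $\ell$ is the occupation density of $W$, then
$$\Lambda:=w\ell=L\circ G.$$
It suffices to prove Theorems 2 and 4 for $\Lambda$ and its maximizer $\mu=G^{-1}(\boldsymbol m)$.

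**A basic inequality.** Call a centred continuous Gaussian field $V$ on $T$ *admissible* if it has $d$ i.i.d. coordinates whose covariance lies between $\Gamma/2$ and $\Gamma$ as a quadratic form. By **H2** and standard Gaussian bounds, $\sup_T\|V\|\le\log n$ w.o.p., and the oscillation of $V$ on a cube of side $\delta$ is $\prec\delta^H$.

For $t_1,\dots,t_p\in T$ and $\xi_1,\dots,\xi_p\in\mathbb R^d$, put
$$Q=\operatorname{var}\sum_j\xi_j\cdot V(t_j),\qquad q_i=\min_{j\ne i}\|t_i-t_j\|.$$
Let $g$ belong to the $L^2$ Sobolev space of order $N+1$ on $\mathbb R^N$, with norm $|g|_*$. For $t_0\in\mathbb R^N$ and $0<u\le2\sqrt N$,
$$\Big\|\sum_j\xi_j\,g\Big(\frac{t_j-t_0}u\Big)\Big\|\le Cu^{-H}|g|_*\sqrt Q.\tag{9}$$
This follows from Fourier inversion, the Cauchy–Schwarz inequality and **H1**, because
$$\int u^{2N}|\hat g(u\omega)|^2(1+\|\omega\|)^{N+2H}d\omega\le Cu^{-2H}|g|_*^2.$$
By (9), smooth functions are Cameron–Martin shifts of $W$ on $T$. Taking for $g$ a bump at $t_i$ gives the local nondeterminism bound of [19]:
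$$Q\gtrsim\|\xi_i\|^2q_i^{2H}\qquad\text{for each }i.\tag{10}$$

**Cell decomposition.** For $0\le l\le2\log_2n$, let $\mathcal C_l$ be the division of $T$ into closed cubes of side $\delta_l=2^{-l}/(2n)$. Put $\varepsilon_l=\delta_l^H$ and $\varepsilon=\varepsilon_0\asymp n^{-H}$.

Let $\chi(t)=\prod_k\{t_k(1-t_k)\}^{N+1}$ on $[0,1]^N$ and $\chi=0$ elsewhere. For $c\in\mathcal C_l$, let $\chi_c$ be its copy rescaled to $c$, and set
$$\phi_c=\frac{\varepsilon_l\chi_c}{\log n},\qquad Z_l=\sum_{c\in\mathcal C_l}\phi_c\zeta_c,$$
where the $\zeta_c$ are independent standard normal vectors in $\mathbb R^d$.

Integer translates of $\chi$ are orthogonal for $|\cdot|_*$. Applying (9) to their linear combinations shows that the covariance of each coordinate of $Z_l$ is at most $C\Gamma/(\log n)^2$. For large $n$ we can therefore realize
$$W=Y+\sum_lZ_l,\tag{11}$$
with $Y$ admissible and independent of the $\zeta_c$. The fields $Y_l=Y+Z_0+\dots+Z_{l-1}$ are also admissible.

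Let $\mathcal G_l=\sigma(Y,Z_0,\dots,Z_{l-1})$, so that $\mathcal G_0=\sigma(Y)$. Given $\mathcal G_l$, the restrictions of $W$ to the cells of $\mathcal C_l$ are independent, and $W(t)$ is normal with mean $Y_l(t)$ and covariance $\sigma_l(t)^2I_d$.

Let $B_l(\theta)$ be the set of points within distance $\theta\delta_l$ of a cell boundary at level $l$. With $N_*=N(N+1)$,
$$|B_l(\theta)|\le2N\theta,\qquad\sigma_l\lesssim\frac{\varepsilon_l}{\log n},\qquad\sigma_l\gtrsim\frac{\varepsilon_l\theta^{N_*}}{\log n}\ \text{ outside }B_l(\theta).\tag{12}$$

We write $\ell^V_\varphi$ for the continuous density of the image of $\varphi(t)\,dt$ under $V$, and $\ell^V_B$ when $\varphi=\mathbb I_B$. We omit the superscript when $V=W$, and the subscript when $\varphi=1$. Put $\Lambda_B=w\ell_B$, so that $\Lambda=\sum_{c\in\mathcal C_l}\Lambda_c$.

**Lemma 1** *Let $V$ be admissible, $B\subset T$ a Borel set, $0\le\alpha<\alpha'<s$, and $p$ even.*

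*(a) If $\Psi$ is integrable and $|\Psi(t,\xi)|\le\mathbb I_B(t)(1+\|\xi\|)^\alpha$, then*
$$\mathbb E\Big|\iint\Psi(t,\xi)e^{i\xi\cdot V(t)}d\xi\,dt\Big|^p\le C|B|^{p(1-H(d+\alpha)/N)}.$$

*(b) If $|\varphi|\le\mathbb I_B$, then $\ell^V_\varphi$ exists and $\mathbb E\|\ell^V_\varphi\|_\alpha^p\le C|B|^{p(1-H(d+\alpha')/N)}$.*

*(c) Let $s>2$ and let $\varphi_1,\dots,\varphi_k$ be smooth. For $z\in(\mathbb R^d)^k$, denote by $\ell_\varphi(x,z)$ the densities associated with $W+\sum_jz_j\varphi_j$. Almost surely, for $\varphi\in\{1,\varphi_1,\dots,\varphi_k\}$, these exist for all $z$, are $C^2$ in $(x,z)$, and satisfy $\nabla_{z_j}\ell=-\nabla_x\ell_{\varphi_j}$.*

In particular, for $0\le\alpha<s$ and $c\in\mathcal C_l$,
$$\|\ell_c^V\|_\alpha\prec\varepsilon_l^{2s-\alpha},\qquad\|\ell_B^V\|_\alpha\prec|B|^{Hs/N}.\tag{13}$$
The same bounds hold for $\Lambda_c$ and $\Lambda_B$.

**Lemma 2** *Assume* **H4**, *and let $f_{n,b}$ be (1) with bandwidth $b$. Let $|a|=k\in\{0,1\}$, $0<\beta<H(s-k)$ and $\beta\le2$. For every $\eta>0$, w.o.p.,*
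$$\sup_{n^{-H-\eta}\le b\le1}\|\partial^a(f_{n,b}-K_b*L)\|_0\le n^{-\beta+C\eta}.$$

The next lemma says that many cells contribute independent randomness near a maximizer. Define
$$\mathcal X=\{x:\ell^Y(x)\ge(\log n)^{-d-1}\},\qquad\Delta_Rg(x)=\tfrac12\{g(x+Re_1)+g(x-Re_1)\}-g(x).$$
The set $\mathcal X$ depends only on $Y$.

**Lemma 3** *For every $\eta>0$, the following hold w.o.p.*

*(a) $\mathcal X$ contains every point within distance $\varepsilon$ of a maximizer of $\Lambda$.*

*(b) If $2^l\le n$ and $x\in\mathcal X$, at least $\varepsilon_l^{-2s}n^{-\eta}$ cells $c\in\mathcal C_l$ satisfy $x\in Y_l(c)$ and*
$$\operatorname{var}\big(\partial_v^k\Lambda_c(x)\mid\mathcal G_l\big)\ge\varepsilon_l^{4s-2k}n^{-\eta},\qquad\operatorname{var}\big(\Delta_R\Lambda_c(x)\mid\mathcal G_l\big)\ge\varepsilon_l^{4s}n^{-\eta}\tag{14}$$
*for all unit vectors $v$, all $k\in\{0,1,2\}$ with $k<s$, and all $R\ge\varepsilon_l$.*

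The last lemma is a relative version of the inequality of Erdős [9], proved by Lubell's chain argument [17]. The use of such bounds for monotone functions of independent variables follows [1]. The factor $\mathbb P(\Phi>0)$ will allow us to sum over all possible positions of the maximizer.

**Lemma 4** *Let $\Phi:\{0,1\}^J\to\mathbb R$ increase by at least $\lambda>0$ whenever one coordinate changes from $0$ to $1$. Under the uniform law, for $\tau\ge0$ and $1\le u\le\sqrt J/20$,*
$$\mathbb P(0\le\Phi\le\tau)\le C\Big(1+\frac\tau\lambda\Big)\frac u{\sqrt J}\,\mathbb P(\Phi>0)+e^{-2u^2}.$$

**Proof of Theorem 1** Taylor's formula and **H4** give $\|K_b*L-L\|_0=O(b^\alpha)$ for $\alpha<\min\{s,2\}$. If $s>2$ and **H5** holds, they also give $\|\nabla(K_b*L-L)\|_0=O(b^{\alpha-1})$ for $1<\alpha<s$.

Under (5), for each $\eta>0$, eventually $n^{-H-\eta}\le b_n\le1$. Apply Lemma 2 and the Borel–Cantelli lemma. For $k=0$ take $\beta$ just below $H\min\{s,2\}$, and for $k=1$ take $\beta$ just below $H(s-1)=\rho$. □

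**Proof of Theorem 2**

*Step 1: separated peaks rarely have nearly equal heights.* Fix a small $\eta>0$ and put $r=\varepsilon n^\eta$. Let $E(\tau)$ be the event that some maximizer $x^*$ of $\Lambda$ and some point $y$ satisfy
$$\|y-x^*\|\ge r,\qquad\Lambda(y)\ge\Lambda(x^*)-\tau.$$
We claim that, for large $n$ and all $\tau\ge0$,
$$\mathbb P(E(\tau))\le n^{C\eta}\big(\varepsilon^s+\tau\varepsilon^{-s}\big).\tag{15}$$

Let $W'$ be obtained from (11) by keeping $Y$ and resampling all the $\zeta_c$. On each cell of $\mathcal C_0$, choose between $W$ and $W'$ by an independent fair coin, and call the result $W^*$. The pair $(Y,W^*)$ has the law of $(Y,W)$, so we may prove (15) for $W^*$. Its function $\Lambda^*$ is the sum over the cells of either $\Lambda_c$ or $\Lambda_c'$.

Fix $0<\alpha<\min\{s,1\}$ and put
$$\lambda=\varepsilon^{2s}n^{-\eta},\qquad h=\varepsilon n^{-3\eta/\alpha},\qquad J=\lfloor\varepsilon^{-2s}n^{-5\eta}\rfloor.$$
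Fix a deterministic $x$ and work on $\{x\in\mathcal X\}$. For each cell given by Lemma 3(b) at level $0$, the difference $D_c=\Lambda_c-\Lambda_c'$ satisfies, w.o.p.,
$$\mathbb E(D_c(x)^2\mid Y)\ge2\varepsilon^{4s}n^{-\eta},\qquad\mathbb E(D_c(x)^4\mid Y)\le\varepsilon^{8s}n^\eta.$$
The Paley–Zygmund inequality gives $\mathbb P(|D_c(x)|\ge2\lambda\mid Y)\ge n^{-3\eta}$. The cells are conditionally independent. By Chernoff's bound, w.o.p. at least $J$ of them have $|D_c(x)|\ge2\lambda$.

These cells have two further properties w.o.p.

1. On the closed ball $\boldsymbol B(x,h)$, $D_c$ has constant sign and $|D_c|\ge\lambda$. Indeed, (13) bounds $|D_c-D_c(x)|$ there by $\varepsilon^{2s-\alpha}n^\eta h^\alpha\le\lambda$.
2. Both $\Lambda_c$ and $\Lambda'_c$ vanish outside $\boldsymbol B(x,r/4)$. Indeed, $x\in Y(c)$, while the oscillation of $Y$ on $c$ and the suprema of $\|W-Y\|$ and $\|W'-Y\|$ are $\prec\varepsilon$.

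Let $\Omega_x$ be the event that $J$ cells with properties 1 and 2 exist. It is determined by $(Y,W,W')$. Define
$$\Phi_x=\max_{\boldsymbol B(x,h)}\Lambda^*-\sup_{\|y-x\|\ge r/2}\Lambda^*(y).$$
On $\Omega_x$, select $J$ such cells, and condition on $(Y,W,W')$ and on the coins of all other cells. Label each remaining coin so that $1$ selects the version that is larger on $\boldsymbol B(x,h)$. Changing one coin from $0$ to $1$ raises the first term of $\Phi_x$ by at least $\lambda$ and leaves the second unchanged. Lemma 4 with $u=\log n$ yields
$$\mathbb P(\Omega_x,\ 0\le\Phi_x\le\tau)\le C\Big(1+\frac\tau\lambda\Big)\frac{\log n}{\sqrt J}\,\mathbb P(\Phi_x>0)+e^{-2(\log n)^2}.$$

Let $x$ range over a grid of mesh comparable to $h$, such that the balls $\boldsymbol B(x,h)$ cover $\boldsymbol B(0,\log n)$. Outside an event of probability $O(n^{-A})$, the event $E(\tau)$ implies that $x^*\in\boldsymbol B(x,h)$ for a grid point $x$. By Lemma 3(a) this point lies in $\mathcal X$, so $\Omega_x$ holds, and clearly $0\le\Phi_x\le\tau$.

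On the other hand, $\Phi_x>0$ forces every maximizer of $\Lambda^*$ to lie within $r/2$ of $x$. Hence
$$\sum_x\mathbb P(\Phi_x>0)\le C(r/h)^d\le n^{C\eta}.$$
Summing over the grid proves (15).

*Step 2: uniqueness and the exponent of the peak.* Take $\tau=\varepsilon^sn^{-\gamma}$ with $0<\gamma<Hs$, and take $\eta$ much smaller than $\gamma$. Then (15) is summable along $n=2^j$. Almost surely, $E(\tau)$ fails for all large $j$. Since $r\to0$, the maximizer $\mu$ is unique. Comparing $\|y-\mu\|$ with consecutive values of $r$ gives
$$\limsup_{y\to\mu}\frac{\log(\Lambda(\mu)-\Lambda(y))}{\log\|y-\mu\|}\le\frac{Hs+\gamma}{H-\eta}.$$
The upper limit is therefore at most $s$. The lower limit is at least $\min\{s,2\}$, by Hölder regularity and by $\nabla\Lambda(\mu)=0$ when $s>1$. This proves (7) for $s\le2$. For $s>2$, it remains to show that $\nabla^2\Lambda(\mu)$ is nonsingular.

*Step 3: a rank condition when $s>2$.* Let $A_\varphi(x)$ be the matrix with entries $\partial_i(w\,\partial_j\ell_\varphi)(x)$, and write $A_c$ when $\varphi=\mathbb I_c$.

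Fix $x$ and a unit vector $v$. Use (14) with $k=2$, the Paley–Zygmund inequality and conditional independence as in Step 1. On $\{x\in\mathcal X\}$, w.o.p. some $c\in\mathcal C_0$ has
$$|\partial_v^2\Lambda_c(x)|\ge\varepsilon^{2s-2}n^{-\eta}.$$
This holds simultaneously on any polynomially fine net of pairs $(x,v)$ with $\|x\|\le\log n$. By (13), $\|\Lambda_c\|_\alpha\prec1$ for some $\alpha>2$, and
$$\sup_{x,v}|v^TA_c(x)v-\partial_v^2\Lambda_c(x)|\le C\|\ell_c\|_1\prec\varepsilon^{2s-1}.$$
With Lemma 3(a), we find that w.o.p. every unit vector $v$ has $v^TA_c(\mu)v\ne0$ for some $c\in\mathcal C_0$. Letting $n\to\infty$, almost surely no nonzero $v$ satisfies $v^TA_c(\mu)=0$ for all cells of all resolutions.

By Lemma 1(b), each $\ell_c$ is an almost sure $C^2$ limit of densities $\ell_\varphi$ with deterministic smooth weights. Enumerate all these weights as $\varphi_1,\varphi_2,\dots$. Then, almost surely, the matrix $(A_{\varphi_1}(\mu),\dots,A_{\varphi_k}(\mu))$ has rank $d$ for some $k$.

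*Step 4: transversality.* Fix $k$. Let $\mathcal B_k$ be the set of paths for which $\ell,\ell_{\varphi_1},\dots,\ell_{\varphi_k}$ are $C^2$ and some $x$ satisfies
$$\nabla\Lambda(x)=0,\qquad\det\nabla^2\Lambda(x)=0,\qquad\operatorname{rank}(A_{\varphi_1}(x),\dots,A_{\varphi_k}(x))=d.$$
By Lemma 1(c), the map $F(x,z)=\nabla_x\{w(x)\ell(x,z)\}$ is $C^1$, with $\partial_{z_j}F=-A_{\varphi_j}$. On the open set where $\partial_zF$ has rank $d$, the zeros of $F$ form a $C^1$ manifold of dimension $kd$.

A zero at which $\partial_xF$ is singular is a critical point of the projection of this manifold onto $z\in\mathbb R^{kd}$. Sard's theorem holds for $C^1$ maps between manifolds of equal dimension. So, almost surely, $W+\sum_jz_j\varphi_j\notin\mathcal B_k$ for almost every $z$.

By Fubini's theorem, $\mathbb P(W+\sum_jz_j\varphi_j\in\mathcal B_k)=0$ for some deterministic $z$. The Cameron–Martin theorem gives $\mathbb P(W\in\mathcal B_k)=0$. Together with Step 3, this shows that $\nabla^2\Lambda(\mu)$ is nonsingular. It is then negative definite, and (7) follows. □

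**Proof of Corollary 1** The fractional Brownian field has spectral density proportional to $\|\omega\|^{-N-2H}$. Choose a smooth, even, positive function below this density and equal to it for $\|\omega\|\ge1$. Let $W$ be the stationary field with that spectral density.

The fractional Brownian field has the law of $W-W(0)+U$, where $U$ is independent of $W$ and has smooth paths. Assumption **H1** is clear. Assumption **H2** holds because $2(\Gamma(0)-\Gamma(t))$ differs from $\|t\|^{2H}$ by a smooth even function. By the Cameron–Martin theorem, $W+U$ and $W$ have equivalent laws on $T$. Subtracting $W(0)$ only translates the occupation density. □

**Proof of Theorem 3** By (2),
$$L(\boldsymbol m)-L(\hat{\boldsymbol m}_n)\le2\|f_n-L\|_0.$$
Since $L$ is continuous, has compact support and has a unique maximizer, Theorem 1 gives consistency. If $s\le2$, the same inequality, Theorem 1 and (7) give the rate $n^{-H+\gamma}$.

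If $s>2$, the nonsingular Hessian and the equation $\nabla f_n(\hat{\boldsymbol m}_n)=0$ give, eventually,
$$\|\hat{\boldsymbol m}_n-\boldsymbol m\|\le C\|\nabla L(\hat{\boldsymbol m}_n)\|\le C\|\nabla f_n-\nabla L\|_0,$$
with a finite random $C$. Theorem 1 completes the proof. □

**Proof of Theorem 4** Let $\mathcal D_n$ be generated by the values of $W$ on $T\cap(2n)^{-1}\mathbb Z^N$. This lattice contains the pixel centres, and every $\phi_c$ vanishes on it. Thus $\tilde\mu_n=G^{-1}(\tilde{\boldsymbol m}_n)$ is $\mathcal D_n$-measurable, and $\mathcal D_n\subset\sigma(Y)$.

We shall use sums $D(x)=\sum_{c\in\mathcal C_0}D_c(x)$ whose terms are independent given $Y$ and satisfy $\|D_c\|_0\prec\varepsilon^{2s-k}$. Put $S(x)^2=\operatorname{var}(D(x)\mid Y)$. Truncation shows that, w.o.p., the conditional third absolute central moments of the terms sum to at most $\varepsilon^{2s-k}n^\eta S(x)^2+n^{-A}$, for all $x$. The Berry–Esseen inequality then gives
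$$\sup_y\Big|\mathbb P\Big(\frac{D(x)-\mathbb E(D(x)\mid Y)}{S(x)}\le y\,\Big|\,Y\Big)-\mathbb P(\mathcal N(0,1)\le y)\Big|=o(1),\tag{16}$$
uniformly over all $x$ with $S(x)\ge\varepsilon^{2s-k}n^{2\eta}$.

*Case $s>1$.* Take $D=\partial_1\Lambda$ and $k=1$. Lemma 3(b) gives $S\ge\varepsilon^{s-1}n^{-\eta}$ on $\mathcal X$. For small $\eta$, (16) implies
$$\mathbb P\big(\tilde\mu_n\in\mathcal X,\ |\partial_1\Lambda(\tilde\mu_n)|\le\varepsilon^{s-1}n^{-2\eta}\big)\to0.$$
Suppose that $\|\tilde\mu_n-\mu\|\le n^{-\rho-\gamma}$. Then w.o.p. $\tilde\mu_n\in\mathcal X$. Since $\nabla\Lambda(\mu)=0$, for $1<\alpha<\min\{s,2\}$,
$$|\partial_1\Lambda(\tilde\mu_n)|\le\|\Lambda\|_\alpha\,n^{-(\rho+\gamma)(\alpha-1)}.$$
Now $\rho(\min\{s,2\}-1)=H(s-1)$. For $\alpha$ close to $\min\{s,2\}$ and $\eta$ small, the right-hand side is therefore at most $\varepsilon^{s-1}n^{-2\eta}$ w.o.p. This proves the first case.

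*Case $s\le1$.* Here $\rho=H$. We first prove that for every $\gamma>0$, uniformly over events $E\in\mathcal D_n$ and $\mathcal D_n$-measurable points $x_n$,
$$\mathbb P\big(E,\ \|x_n-\mu\|\le n^{-H-2\gamma}\big)\le\tfrac12\mathbb P(E)+o(1).\tag{17}$$
We may assume $\gamma<H/2$. Take $R=\varepsilon n^{-\gamma}$, $D=\Delta_R\Lambda$ and $k=0$.

To bound the variance, choose $l$ with $\varepsilon_l\le R<2\varepsilon_l$. Then $2^l\le n$ for large $n$. By Lemma 3(b), w.o.p. $\operatorname{var}(D(x)\mid\mathcal G_l)\ge\varepsilon_l^{2s}n^{-2\eta}$ for all $x\in\mathcal X$. Taking conditional expectations given $Y$, we obtain w.o.p.
$$S(x)\gtrsim R^sn^{-\eta}\qquad(x\in\mathcal X).$$
For small $\eta$, this is enough for (16).

To bound the mean, let $\theta=n^{-\gamma/(2N_*)}$ and $B=B_0(\theta)$. Letting $\alpha\uparrow s$ in (13) gives
$$\mathbb E\big(\|\Delta_R\Lambda_B\|_0\mid Y\big)\prec R^s\theta^{Hs/N}.$$
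Outside $B$ we have $\sigma_0(t)\ge\sigma$, where $\sigma\asymp\varepsilon n^{-\gamma/2}/\log n$. Moreover,
$$F(x):=\mathbb E(\ell_{T\setminus B}(x)\mid Y)=(2\pi)^{-d}\int_{T\setminus B}\int e^{-\sigma_0(t)^2\|\xi\|^2/2}e^{i\xi\cdot(Y(t)-x)}d\xi\,dt.$$
For $0\le\alpha<s$ we have $(1+\|\xi\|)^2e^{-\sigma^2\|\xi\|^2/2}\le C\sigma^{\alpha-2}(1+\|\xi\|)^\alpha$. By Lemma 1(a), all derivatives of $F$ of order at most two are $\prec\sigma^{s-2}$ at each point. Their Lipschitz constants are polynomial in $n$, so a net makes this uniform on $\boldsymbol B(0,2\log n)$. Consequently,
$$\sup_{\|x\|\le\log n}|\Delta_R(wF)(x)|\prec R^2\sigma^{s-2}=R^s(R/\sigma)^{2-s}.$$
Thus there is $\kappa\in(0,\gamma s)$, not depending on $\eta$, such that w.o.p. $|\mathbb E(D(x)\mid Y)|\le R^sn^{-\kappa}$ on $\mathcal X$.

Choose $\eta<\kappa$. By (16), w.o.p. and uniformly in $x\in\mathcal X$,
$$\mathbb P\big(D(x)\le R^sn^{-\kappa}\mid Y\big)=\tfrac12+o(1).$$
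If $\|x_n-\mu\|\le n^{-H-2\gamma}$, then w.o.p. $x_n\in\mathcal X$, and Hölder regularity gives
$$D(x_n)\le\Lambda(\mu)-\Lambda(x_n)\le R^sn^{-\kappa}.$$
Since $E$ and $x_n$ are determined by $Y$, this proves (17).

We now iterate (17) over finer resolutions. Let $\gamma$ be as in the theorem, and fix an integer $k\ge1$. For $0\le j\le k$, put
$$M=\lceil n^{\gamma/(k+1)}\rceil,\qquad n_j=nM^j,\qquad r_j=n_j^{-H}M^{-H/2}.$$
Then $\mathcal D_n\subset\mathcal D_{n_j}$, $r_{j+1}=o(r_j)$, and $r_k\ge n^{-H-\gamma}$ for large $n$.

Theorem 3, with the normal kernel, provides $\mathcal D_{n_{j+1}}$-measurable points $\hat\mu_{j+1}$ with $\|\hat\mu_{j+1}-\mu\|=o(r_j)$ a.s. Define
$$A_j=\{\|\tilde\mu_n-\mu\|\le r_j\},\qquad E_j=\{\|\tilde\mu_n-\hat\mu_{j+1}\|\le r_j/2\}\in\mathcal D_{n_{j+1}}.$$
Up to events of vanishing probability, $A_{j+1}\subset E_j\subset A_j$. Also $r_{j+1}\le n_{j+1}^{-H-2\gamma'}$ for some $\gamma'>0$. So (17) at resolution $n_{j+1}$ gives
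$$\mathbb P(A_{j+1})\le\tfrac12\mathbb P(E_j)+o(1)\le\tfrac12\mathbb P(A_j)+o(1).$$
Hence $\limsup_n\mathbb P(\|\tilde\mu_n-\mu\|\le n^{-H-\gamma})\le2^{-k}$, and $k$ is arbitrary. □

**Proof of Corollary 2** The oscillation bound gives $\hat b_n\prec n^{-H}$. For the lower bound, reveal the pixels in lexicographic order. By (10), each coordinate of $W(t_{\mathbf i})$ has conditional variance $\gtrsim n^{-2H}$. Each term of (8) therefore exceeds a fixed multiple of $n^{-H}$ with conditional probability at least $1/2$. Azuma's inequality gives $\hat b_n\gtrsim n^{-H}$ w.o.p.

The Borel–Cantelli lemma yields (6), and Theorems 3 and 4 give the last assertion. □

**Proof of Lemma 1** We follow the Fourier method of [5], [19] and [22].

(a) Order $t_1,\dots,t_p$ by repeatedly adding a point closest to those already chosen. The connecting edges $e$ form a minimal spanning tree. By (10), the successive conditional variances of a coordinate of $V$ are $\gtrsim|e|^{2H}$. The covariance determinant is therefore $\gtrsim\prod_e|e|^{2H}$.

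By (10) again, $1+\|\xi_i\|\le Cq_i^{-H}(1+Q)^{1/2}$. Hence
$$\int\prod_i(1+\|\xi_i\|)^\alpha e^{-Q/4}d\xi\le C\prod_iq_i^{-H\alpha}\prod_e|e|^{-Hd}.\tag{18}$$
The moment in (a) is at most the integral of (18) over $B^p$.

Each $q_i$ is the length of a tree edge at $t_i$, and each edge is used in this way at most twice. The right-hand side of (18) thus has the form $C\prod_e|e|^{-\beta_e}$, with
$$\beta_e\le H(d+2\alpha)<N,\qquad\sum_e\beta_e\le pH(d+\alpha).$$
Sum over the finitely many trees and choices of exponents. Integrate out the leaves one at a time, using $\int_B\|t-t'\|^{-\beta}dt'\le C|B|^{1-\beta/N}$. This proves (a).

(b) Consider the smoothed densities
$$\ell_{\varphi,u}(x)=(2\pi)^{-d}\iint\varphi(t)e^{-u^2\|\xi\|^2/2}e^{i\xi\cdot(V(t)-x)}d\xi\,dt.$$
A derivative in $x$ multiplies the integrand by at most $\|\xi\|$. For $0<\kappa\le1$, an increment from $x$ to $y$ multiplies it by at most $C(\|x-y\|\|\xi\|)^\kappa$. Taking the difference between $u$ and $u'<u$ replaces the Gaussian factor by one bounded by $C(u\|\xi\|)^\kappa$.

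Apply (a) with exponent $\alpha'$, and Kolmogorov's criterion with large $p$. As $u\to0$, $\ell_{\varphi,u}$ converges in $L^p(\Omega;C^\alpha)$ on each unit ball, with the stated bound, uniformly in the centre. The limit is the required density. It vanishes outside the range of $V$, and $\sup_T\|V\|$ has Gaussian tails. Summing over a cover by unit balls, with the Cauchy–Schwarz inequality, gives the global bound.

(c) Insert the factor $\exp(i\xi\cdot\sum_jz_j\varphi_j(t))$. Derivatives and increments in $z$ cost the same powers of $\|\xi\|$ as those in $x$. Along a subsequence we thus have almost sure local $C^2$ convergence in $(x,z)$. The stated identity holds for $u>0$ and passes to the limit. □

**Proof of Lemma 2** Fix $y$ and $b$, and let $F(x)=(\partial^aK_b)(y-G(x))$. For a pixel $P$, let $\nu_P$ be the mass $n^{-N}$ at its centre minus Lebesgue measure on $P$. Then
$$\partial^a(f_{n,b}-K_b*L)(y)=\sum_P\int F(W(t))\,d\nu_P(t).$$
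Changing variables by $G$ and integrating by parts $k$ times gives $|\hat F(\xi)|\le C(1+\|\xi\|)^k$. Repeated integration by parts in $x$ gives $|\hat F(\xi)|\le C_Ab^{-k}(b\|\xi\|)^{-A}$. Frequencies above $n^{H+2\eta}$ therefore contribute less than any power of $1/n$.

For even $p$, the $p$-th moment of the remaining part is at most
$$C\sum_{P_1,\dots,P_p}\int_{\max_i\|\xi_i\|\le n^{H+2\eta}}\prod_i(1+\|\xi_i\|)^k\,\Big|\int e^{-Q/2}\prod_id\nu_{P_i}(t_i)\Big|\,d\xi,\tag{19}$$
where $Q=\sum_{i,j}\xi_i\cdot\xi_j\,\Gamma(t_i-t_j)$.

We need bounds on the derivatives of $Q$. If $q_i>0$ and $a'\ne0$, then
$$\partial_{t_i}^{a'}Q=2\xi_i\cdot\sum_{j\ne i}\xi_j\,\partial^{a'}\Gamma(t_i-t_j).$$
Split $\partial^{a'}\Gamma$ by a smooth partition of unity into pieces supported on dyadic annuli of radius $u$. Only $q_i/2\le u\le2\sqrt N$ contribute, and each piece vanishes at the origin. By **H2** and (9), the piece at radius $u$ contributes at most $Cu^{H-|a'|}\sqrt Q$ to the sum over $j$. Since $H<1$, summing over $u$ and using (10) gives $|\partial_{t_i}^{a'}Q|\le Cq_i^{-|a'|}Q$.

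For $i\ne j$ with $q_i,q_j>0$, and $a',a''\ne0$, **H2** and (10) give directly
$$|\partial_{t_i}^{a'}\partial_{t_j}^{a''}Q|\le C\|\xi_i\|\|\xi_j\|\,\|t_i-t_j\|^{2H-|a'|-|a''|}\le Cq_i^{-|a'|}q_j^{-|a''|}Q.$$
Derivatives in three distinct $t_i$ vanish. It follows that
$$\big|\partial_{t_1}^{a_1}\cdots\partial_{t_p}^{a_p}e^{-Q/2}\big|\le Ce^{-Q/4}\prod_{i:\,a_i\ne0}q_i^{-|a_i|}.\tag{20}$$

Call $i$ isolated if $P_i$ touches no $P_j$ with $j\ne i$. The measure $\nu_P$ annihilates affine functions. By Taylor's formula, it acts by integrating second derivatives against measures on $P$ of total variation $O(n^{-N-2})$. By (20), each isolated index therefore gains a factor $(nq_i)^{-2}$. The other indices have $q_i\le C/n$. Since $\beta\le2$, every index carries a factor at most $Cn^{-\beta}(q_i+1/n)^{-\beta}$.

On the domain of (19), we may replace $Q$ by $\tilde Q=Q+n^{-2H-4\eta}\sum_i\|\xi_i\|^2$ in $e^{-Q/4}$, at the cost of a constant. For every configuration and subconfiguration of points,
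$$\tilde Q\gtrsim n^{-4\eta}\|\xi_i\|^2(q_i+1/n)^{2H}.$$
Integrate in $\xi$ first, and repeat the proof of (18) with all distances increased by $1/n$. These increased distances change by bounded factors when the points move within their pixels. Hence (19) is at most
$$Cn^{-\beta p+C\eta p}\sum_{\text{trees}}\int_{T^p}\prod_e(|e|+1/n)^{-(Hd+2Hk+2\beta)}dt.$$
The constant in the exponent does not depend on $p$. The integrals are bounded because $Hd+2Hk+2\beta<N$.

Markov's inequality and a polynomially fine net give uniformity over $b$ and $\|y\|\le n$. For $\|y\|>n$, use $\sup_T\|W\|\le\log n$ and the rapid decay of $K$ and its derivatives. □

**Proof of Lemma 3** Fix $0<\alpha<\min\{s,1\}$. Smoothing both occupation measures at scale $u$ gives
$$\|\ell^{Y_l}-\ell\|_0\le Cu^\alpha\big(\|\ell^{Y_l}\|_\alpha+\|\ell\|_\alpha\big)+Cu^{-d-1}\sup_T\|W-Y_l\|.$$
With $u=\varepsilon^{1/(d+2)}$, this is $\prec n^{-\kappa}$ for some $\kappa>0$, uniformly in $l$.

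W.o.p., $\ell$ is a probability density supported in $\boldsymbol B(0,\log n)$. Since $w\asymp1$, it follows that $\ell\gtrsim(\log n)^{-d}$ at every maximizer of $\Lambda$. Part (a) follows from Hölder continuity and the preceding bound.

For (b), let $\theta=n^{-\eta'}$, with $\eta'>0$ small compared with $\eta$. Put $B=B_l(\theta)$. By (12) and (13), w.o.p., for all $x\in\mathcal X$,
$$\ell^{Y_l}_{T\setminus B}(x)\ge\tfrac12(\log n)^{-d-1},\qquad\max_{c\in\mathcal C_l}\|\ell_c^{Y_l}\|_0\le\varepsilon_l^{2s}n^{\eta/2}.$$
So at least $\varepsilon_l^{-2s}n^{-\eta}$ cells have $\ell^{Y_l}_{c\setminus B}(x)>0$. Each such cell $c$ contains a point $t_0$, at distance at least $\theta\delta_l$ from its boundary, with $Y_l(t_0)=x$.

Choose $l'$ with $\varepsilon_{l'}\asymp\varepsilon_l\theta^{N_*+1}$. For small $\eta'$, we have $l'\le2\log_2n$. Let $c'\in\mathcal C_{l'}$ contain $t_0$. Then $c'\subset c\setminus B_l(\theta/2)$, and the oscillation of $Y_l$ on $c'$ is $\prec\varepsilon_{l'}$. By (12), w.o.p. and uniformly in all these choices,
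$$\sup_{t\in c'}\|Y_l(t)-x\|/\sigma_l(t)=o(1).\tag{21}$$

Let $p_t$ be the normal density of $W(t)$ given $\mathcal G_l$. Put $h_1(y)=y$ and $h_2(y)=y^2-1$. Gaussian integration by parts gives, for $j=1,2$,
$$\mathbb E\big(h_j(v\cdot\zeta_{c'})\,\Lambda_c(y)\mid\mathcal G_l\big)=(-1)^jw(y)\int_{c'}\phi_{c'}(t)^j\,\partial_v^jp_t(y)\,dt.\tag{22}$$
This holds first against test functions of $y$. It then holds for every $y$, and may be differentiated $k<s$ times, by Lemma 1(b).

Choose $j\in\{1,2\}$ with $j+k$ even, and apply $\partial_v^k$ to (22) at $y=x$. Even derivatives of a normal density do not vanish at its centre. By (21), uniformly on $c'$,
$$\partial_v^k(w\,\partial_v^jp_t)(x)=w(x)\,\sigma_l(t)^{-d-k-j}\{C_{j+k}+o(1)\},\qquad C_{j+k}\ne0.$$
The conditional covariance of $h_j(v\cdot\zeta_{c'})$ and $\partial_v^k\Lambda_c(x)$ therefore has modulus
$$\gtrsim\delta_{l'}^N(\varepsilon_{l'}/\log n)^j\,\varepsilon_l^{-d-k-j}\ \ge\ \varepsilon_l^{2s-k}\theta^C,$$
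where we used $\delta_l^N=\varepsilon_l^{2s+d}$. The variable $h_j(v\cdot\zeta_{c'})$ has conditional variance at most $2$. The Cauchy–Schwarz inequality gives the first bound in (14) when $\eta'$ is small.

For the second bound, apply $\Delta_R$ to (22) with $j=2$. Since $R/\sigma_l(t)\gtrsim\log n$, we have $\partial_v^2p_t(x\pm Re_1)=o(\sigma_l(t)^{-d-2})$. The term at $x$ dominates, and the same estimate follows. □

**Proof of Lemma 4** Choose a uniformly random ordering of the coordinates and an independent variable $I\sim\operatorname{Bin}(J,1/2)$. Setting the first $I$ coordinates to one and the others to zero produces the uniform law.

Given the ordering, $\Phi=\Phi_I$ with $\Phi_{i+1}\ge\Phi_i+\lambda$. At most $1+\tau/\lambda$ indices $i$ have $0\le\Phi_i\le\tau$. For each of them, $I>i$ implies $\Phi>0$.

Put $\pi_i=\mathbb P(I=i)$. For $j\le J/2+2u\sqrt J$,
$$\frac{\pi_{j+1}}{\pi_j}=\frac{J-j}{j+1}\ge1-\frac{10u}{\sqrt J}.$$
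If $i\le J/2+u\sqrt J$, the next $\lfloor\sqrt J/u\rfloor$ probabilities are thus all $\gtrsim\pi_i$. Hence $\pi_i\le CuJ^{-1/2}\,\mathbb P(I>i)$. The remaining indices have total probability at most $e^{-2u^2}$, by Hoeffding's inequality. Sum over $i$ and average over the ordering. □
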